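\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ybar}{\overline{y}}
\newcommand{\xibar}{\overline{\xi}}
\newcommand{\muhat}{\widehat{\mu}}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[A short proof for Lai's UCB]{A Short Proof of the Regret Bound for Lai's Upper Confidence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ren and Zhang proved a non-asymptotic regret bound for Lai's upper confidence bound index with Gaussian rewards. Its leading constant is that of Lai and Robbins, and its remainder is at most $14.8$ and vanishes in the limit. We give a short, self-contained proof of this theorem, with $13$ in place of $14.8$. The required boundary crossing estimate follows from one application of Doob's inequality to a mixture martingale in inverted time. No partition of the time axis is needed, and all constants can be checked by hand.
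\end{abstract}
\maketitle

\section{Introduction}
In the multi-armed bandit problem of \cite{thompson1933} and \cite{robbins1952}, an agent draws $T$ observations, one at a time, from $K$ populations with unknown means $\mu_1,\ldots,\mu_K$. The regret is the expected loss in total reward relative to drawing only from a population with the largest mean $\mu^*$. For Gaussian rewards with variance $\sigma^2$, \cite{lairobbins1985} showed that a rule whose regret is always subpolynomial in $T$ must take, on average, at least $(2+o(1))\sigma^2(\log T)/(\mu^*-\mu_a)^2$ observations from each inferior arm $a$.

\subsection{Lai's UCB}
\cite{lai1987} attained this lower bound by always sampling the arm with the largest upper confidence bound (UCB). In the Gaussian case, his index for an arm observed $m$ times exceeds the sample mean by about $\sigma\sqrt{(2/m)\log(T/m)}$. The division by $m$ inside the logarithm saves exploration, but it makes the index of the optimal arm more likely to fall below $\mu^*$. Controlling that event is a boundary crossing problem for a random walk, and it is the main difficulty in the analysis.

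\subsection{Recent developments}
Similar boundaries arise for the MOSS index of \cite{audibert2009}. They are usually treated by peeling, that is, by a union bound over geometric blocks of sample sizes; see \citet[Chapter~9]{lattimore2020}. \cite{garivier2016} gave a finite-time bound for a version of Lai's index with two Gaussian arms, with lower order terms that grow with $T$. \cite{lattimore2018} analyzed a related index through a result of \cite{lerche1986} on Brownian first passage times. \cite{honda2019} found a short proof of asymptotic optimality for the Bernoulli analogue of Lai's index, which does not give a bounded remainder. For bounded rewards and other policies, \cite{honda2015} and \cite{garivier2022} obtained negative second order terms of order $\log\log T$.

The closest work is \cite{ren2024}, whose Theorem~6 on Lai's index is the result reproved here. Their boundary estimate starts from a Brownian bridge inequality of \cite{siegmund1986}. They apply it and its time inversion on geometric blocks, average over shifts of the blocks, and bound the resulting expression numerically. To pass to the regret, they differentiate an implicitly defined sample size and carry out further numerical evaluations.

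\subsection{Our contributions}
We replace their boundary estimate by Lemma~\ref{lm-boundary}. Gaussian sample means form a Brownian motion in the time $1/m$. We integrate the exponential martingales of this motion against the weight $\theta e^{-\theta x}\,d\theta$. The mixture has mean $x^{-2}$, and it is at least $2\sqrt{\pi}$ times the horizon at every point of Lai's boundary shifted by $x$. Doob's inequality therefore handles all sample sizes at once. The resulting constant is small enough that the rest of the proof needs only an explicit cutoff and the inequality $(1-u)^{-2}\le 1+6u$ on $[0,1/2]$.

Mixture martingales, and their use together with time inversion, are classical \citep{robbins1970,robbinssiegmund1970}. Our contribution is the choice of mixture for this boundary and the shorter regret calculation that it permits. From \cite{ren2024} we keep three ideas: conditioning on the lowest index of the optimal arm, counting the pulls of an inferior arm with a single Gaussian variable, and freezing the exploration level at a cutoff. Integrating a tail bound to control the mean shortfall of the optimal index is a step in the standard analysis of MOSS \citep[Chapter~9]{lattimore2020}.

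\subsection{Organization}
We state the regret bounds in Section~\ref{sec-main} and prove them in Section~\ref{sec-proofs}. The boundary crossing lemma is proved in Section~\ref{sec-lemma}.

\section{Main results}\label{sec-main}

\subsection{Problem setting}
Let $2\le K\le T$, $T'=T-K$ and $\sigma>0$. The $m$-th draw from arm $a$ yields the reward $y_{a,m}$. All these rewards are independent, and those of arm $a$ have a common Gaussian distribution with mean $\mu_a$ and variance at most $\sigma^2$. Let $\phi_t$ be the arm drawn at time $t$, and let $n_{a,t}$ and $\muhat_{a,t}$ be the sample size and sample mean of arm $a$ after time $t$.

Given a non-increasing exploration level $b:(0,\infty)\to(0,\infty)$, the UCB rule draws each arm once and then chooses
\begin{equation}\label{rule}
\phi_t\in\argmax_{1\le a\le K}\bigg\{\muhat_{a,t-1}+\frac{\sigma\, b(n_{a,t-1})}{\sqrt{n_{a,t-1}}}\bigg\},\qquad K<t\le T,
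\end{equation}
with ties broken arbitrarily. With $\Delta_a=\mu^*-\mu_a$, the regret over these $T'$ rounds is
\begin{equation}\label{regret}
R_{T'}=\sum_{a:\Delta_a>0}\Delta_a\,\E[n_{a,T}-1].
\end{equation}
It is zero when $T'=0$, so we assume $T'\ge1$.

We write $\varphi$ and $\Phi$ for the $N(0,1)$ density and distribution function, and $W$ for a standard Brownian motion. The symbols $\vee$ and $\wedge$ denote maximum and minimum, $x_+=x\vee0$, and $\log_+x=\log(x\vee e)$.

\subsection{Regret bound for Lai's UCB}
Lai's rule is \eqref{rule} with
\begin{equation}\label{lai}
b(m)=\sqrt{2\log_+(T'/m)}.
\end{equation}

\begin{theorem}\label{th-lai}
Let $\kappa_a=T'\Delta_a^2/\sigma^2$ and $L(x)=\log_+(x/\log_+(x/\log_+x))$. There is a universal function $\epsilon:(0,\infty)\to[0,13]$, with $\epsilon(\kappa)\to0$ as $\kappa\to\infty$, such that Lai's rule satisfies
\[
R_{T'}\le\sum_{a:\Delta_a>0}\frac{\sigma^2\big(2L(\kappa_a)+1+\epsilon(\kappa_a)\big)}{\Delta_a}.
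\]
\end{theorem}

This is Theorem~6 of \cite{ren2024}, with $14.8$ lowered to $13$. Changing the cutoff in the proof also lowers the limiting constant.

\begin{corollary}\label{cor-lai}
Under Lai's rule, each inferior arm satisfies
\[
\frac{\Delta_a^2}{\sigma^2}\,\E[n_{a,T}-1]\le 2\log\kappa_a-2\log\log\kappa_a+1-\log4+o(1)
\]
as $\kappa_a\to\infty$, where the $o(1)$ term depends only on $\kappa_a$.
\end{corollary}

\begin{remark}
We have $L(\kappa)=\log\kappa-\log\log\kappa+o(1)$ and $\log 4>1$. Hence the term $1+\epsilon(\kappa_a)$ in Theorem~\ref{th-lai} can be dropped once $\kappa_a$ exceeds a universal constant.
\end{remark}

\subsection{Regret bound for a constant level of exploration}
The other theorem of \cite{ren2024}, their Theorem~1, follows from the first step of our proof. We include it for completeness. Its original proof is already short, and ours is essentially the same.

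\begin{theorem}\label{th-const}
For a constant $b>0$, let
\[
\eta(b)=4T'\int(z-b)_+^2\varphi(z)\,dz+3(b^2+1)\,\P\Big\{\max_{1\le m\le T'}W(m)/\sqrt m\ge b\Big\}.
\]
Then the rule \eqref{rule} with $b(\cdot)\equiv b$ satisfies $R_{T'}\le\sum_{a:\Delta_a>0}\sigma^2(b^2+1+\eta(b))/\Delta_a$.
\end{theorem}

\section{Proofs of regret bounds}\label{sec-proofs}
After dividing the rewards by $\sigma$, we may take $\sigma=1$. Fix an optimal arm $a^*$ and an inferior arm $a$, and put
\[
\gamma=\Delta_a,\qquad \kappa=T'\gamma^2,\qquad N=n_{a,T}-1\le T'.
\]
By \eqref{regret}, it suffices to bound $\gamma^2\E N$ by the numerators in the theorems. Let $\ybar_{a,m}$ be the mean of the first $m$ rewards of arm $a$. The largest shortfall of the optimal index, in units of the gap, is
\[
\delta=\frac1\gamma\max_{1\le m\le T'}\bigg(\mu^*-\ybar_{a^*,m}-\frac{b(m)}{\sqrt m}\bigg)_+.
\]
The variables $\sqrt m(\ybar_{a,m}-\mu_a)$ are independent of $\delta$, and each has the same centered Gaussian law, of variance at most one. Let $Z$ have this law and be independent of $\delta$.

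\subsection{Proof of Theorem \ref{th-lai}}
\emph{Step 1: counting the pulls.}
This step holds for any non-increasing $b$. All sample sizes appearing in \eqref{rule} lie in $\{1,\ldots,T'\}$, so the index of the chosen arm is always at least $\mu^*-\delta\gamma$. The $N$ pulls of arm $a$ after initialization therefore occur at distinct sample sizes $m$ satisfying $\sqrt m(\ybar_{a,m}-\mu_a)+b(m)\ge(1-\delta)\gamma\sqrt m$. Summing the conditional probabilities of these events gives
\[
\E[N\mid\delta]\le\E\Big[\#\big\{m\ge1:\ Z+b(m)\ge(1-\delta)\gamma\sqrt m\big\}\ \Big|\ \delta\Big].
\]
Take a cutoff $s>0$ and let $\beta=b(s/\gamma^2)$. Every $m$ satisfies $\gamma^2m\le s$ or $b(m)\le\beta$. Hence, when $\delta\le1/2$, every $m$ counted above satisfies
\[
\gamma^2m\le\frac{s\vee(Z+\beta)^2}{(1-\delta)^2}.
\]
The same bound holds with $m$ replaced by the number of such positive integers. By convexity, $(1-u)^{-2}\le1+6u$ on $[0,1/2]$. Using $\gamma^2N\le\kappa$ when $\delta>1/2$, we obtain
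\begin{equation}\label{count}
\gamma^2\E N\le\E\big[s\vee(Z+\beta)^2\big]\,\Big(1+6\,\E\big[\delta\wedge\tfrac12\big]\Big)+\kappa\,\P\{\delta>\tfrac12\}.
\end{equation}

\emph{Step 2: the inferior arm.}
Now let $b$ be given by \eqref{lai}, and choose $s=\log_+(\kappa/\log_+\kappa)$. Then $\beta^2=2\log_+(\kappa/s)=2L(\kappa)$. From $1\le s\le\log_+\kappa$ we get $s\le L(\kappa)\le\log_+\kappa$, and in particular $s\le\beta^2/2$. The difference
\[
\beta^2/2-(Z+\beta)^2=Z^2-2(Z+\beta/2)^2
\]
is at most $Z^2$, and it is negative when $Z\ge-\beta/4$. Thus
\begin{equation}\label{inferior}
\E\big[s\vee(Z+\beta)^2\big]\le\E(Z+\beta)^2+\E\big[Z^2;\,Z<-\beta/4\big]\le2L(\kappa)+1+r(\kappa),
\end{equation}
where $r(\kappa)=\int_{\beta/4}^\infty z^2\varphi(z)\,dz$ is at most $1/2$ and tends to zero as $\kappa\to\infty$.

\emph{Step 3: the optimal arm.}
Let $c=1/(2\sqrt\pi)<0.283$. We apply Lemma~\ref{lm-boundary} with $n=T'$ and $\xi_m=\mu^*-y_{a^*,m}$. Taking $(x,h)=(u\gamma,0)$ gives $\P\{\delta\ge u\}\le c/(\kappa u^2)$ for $u>0$, so that
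\begin{equation}\label{mean}
6\,\E\delta\le6\int_0^\infty\Big(1\wedge\frac{c}{\kappa u^2}\Big)du=12\sqrt{c/\kappa}\le\frac{6.4}{\sqrt\kappa}.
\end{equation}
Taking $(x,h)=(\gamma/2,0)$ and $(x,h)=(\gamma/4,\gamma/4)$ gives
\begin{equation}\label{tail}
\kappa\,\P\{\delta>\tfrac12\}\le p(\kappa):=(4c)\wedge\frac{16c}{\sqrt{\log_+(\kappa/16)}}.
\end{equation}

\emph{Step 4: the remainder.}
By \eqref{count}--\eqref{tail}, $\gamma^2\E N\le2L(\kappa)+1+\epsilon_0(\kappa)$, where
\[
\epsilon_0(\kappa)=r(\kappa)+p(\kappa)+\frac{6.4\,(2\log_+\kappa+3/2)}{\sqrt\kappa}.
\]
All three terms tend to zero as $\kappa\to\infty$. The last one is decreasing on $[16,\infty)$, and $2\log16<5.55$. Hence, for $\kappa\ge16$,
\[
\epsilon_0(\kappa)\le0.5+1.14+1.6\times7.05<13.
\]
For $\kappa<16$ we have $\gamma^2N\le\kappa<2L(\kappa)+1+13$, because $L\ge1$. The theorem follows with $\epsilon=\epsilon_0\wedge13$. \qed

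\subsection{Proof of Corollary \ref{cor-lai}}
Fix $\lambda\in(0,2)$ and take $s=\lambda\log\kappa$ in \eqref{count}. For large $\kappa$ we have $\beta^2=2\log\kappa-2\log\log\kappa-2\log\lambda>s$, and
\[
\E\big[s\vee(Z+\beta)^2\big]\le\beta^2+1+s\,\Phi(\sqrt s-\beta).
\]
The last term tends to zero, since $\beta-\sqrt s\sim(\sqrt2-\sqrt\lambda)\sqrt{\log\kappa}$. By \eqref{mean} and \eqref{tail}, $\gamma^2\E N\le\beta^2+1+o(1)$, with an error depending only on $\kappa$ and $\lambda$. Let $\kappa\to\infty$ and then $\lambda\uparrow2$. \qed

\subsection{Proof of Theorem \ref{th-const}}
Here $\beta=b$, and letting $s\downarrow0$ in \eqref{count} yields
\[
\gamma^2\E N\le(b^2+1)\big(1+3\,\P\{\delta>0\}\big)+\kappa\,\P\{\delta>\tfrac12\}.
\]
As the optimal arm has variance at most one, $\P\{\delta>0\}$ is at most the probability in the definition of $\eta(b)$. With $G\sim N(0,1)$, the union bound gives
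\[
\P\{\delta>\tfrac12\}\le\sum_{m\ge1}\P\{G-b\ge\gamma\sqrt m/2\}\le\frac{4\,\E(G-b)_+^2}{\gamma^2}.
\]
Therefore $\gamma^2\E N\le b^2+1+\eta(b)$. \qed

\section{A technical lemma}\label{sec-lemma}
We use Doob's maximal inequality in the following form: a nonnegative martingale $M_1,\ldots,M_n$ satisfies $\P\{\max_jM_j\ge\lambda\}\le\E M_1/\lambda$ for all $\lambda>0$.

\begin{lemma}\label{lm-boundary}
Let $\xi_1,\ldots,\xi_n$ be independent $N(0,v)$ variables with $0\le v\le1$, and let $\xibar_m=(\xi_1+\cdots+\xi_m)/m$. For all $x>0$ and $h\ge0$,
\[
\P\bigg\{\max_{1\le m\le n}\bigg(\xibar_m-\sqrt{\frac{2\log_+(n/m)}{m}}\bigg)\ge x+h\bigg\}
\le\frac{1}{2\sqrt\pi\,nx^2\sqrt{\log_+(nh^2)}}.
\]
\end{lemma}

\begin{proof}
The sample means are jointly Gaussian with $\mathrm{Cov}(\xibar_j,\xibar_m)=(v/j)\wedge(v/m)$, so we may assume $\xibar_m=W(v/m)$. For each $\theta$, the process $e^{\theta W(t)-\theta^2t/2}$ is a martingale with mean one. By Tonelli's theorem,
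\[
M(t)=\int_0^\infty e^{\theta W(t)-\theta^2t/2}\,\theta e^{-\theta x}\,d\theta
\]
is a nonnegative martingale with mean $\int_0^\infty\theta e^{-\theta x}d\theta=x^{-2}$.

On the event in the lemma, some $m\le n$ satisfies $W(v/m)-x\ge z/\sqrt m$, where $z=\sqrt{2\log_+(n/m)}+h\sqrt m$. Using $v\le1$ and substituting $\theta=u\sqrt m$, we find
\[
M(v/m)\ge m\int_0^\infty ue^{uz-u^2/2}du\ge m\int_{-\infty}^\infty ue^{uz-u^2/2}du=\sqrt{2\pi}\,z\,me^{z^2/2}\ge\sqrt{2\pi}\,z\,n.
\]
The second inequality holds because the integrand is negative for $u<0$. Moreover, $z^2\ge2$ and $e^{z^2/2}\ge(n/m)e^{mh^2/2}\ge nh^2$, since $e^{y/2}\ge y$ for all $y$. Hence $z^2\ge2\log_+(nh^2)$, and
\[
M(v/m)\ge2\sqrt\pi\,n\sqrt{\log_+(nh^2)}.
\]
Doob's inequality at the times $v/n\le v/(n-1)\le\cdots\le v$ completes the proof.
\end{proof}

\section{Conclusion}
The factor $\theta$ in the mixture serves two purposes. Its Laplace transform is $x^{-2}$, which is the decay in the gap that the regret bound requires. Under Brownian scaling it also produces a factor $m$, which cancels the denominator of $T'/m$ in Lai's exploration function. This is why one martingale covers the whole boundary. Our proof uses normality both to invert time and to replace the normalized sample means by a single variable $Z$, so other reward distributions would need a substitute for these two steps.

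\end{document}
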